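# Doubly Exponential Transients in Lyapunov-Based Delay-Adaptive Control of First-Order Hyperbolic PIDEs

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how well the delay-adaptive controller of Wang, Qi and Krstic can perform under optimal tuning. The plant is any first-order hyperbolic partial integro-differential equation (PIDE) of their class with $C^1$ coefficients, a recirculation coefficient vanishing at the actuated end, and open-loop growth rate $\sigma>0$. The update law is normalized by one plus the energy of the target system. Fix the lower bound on the delay and let the upper bound $\overline D$ tend to infinity. Then the worst-case quadratic cost, minimized over both design parameters, is $\exp(e^{(2\sigma+o(1))\overline D})$. With a known delay it is at most $e^{(2\sigma+o(1))\overline D}$. The main step constructs a nonzero periodic solution for every adaptation gain above a threshold of size $e^{-(2\sigma+o(1))\overline D}$. The exponent of this threshold is sharp.

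**Keywords:** first-order hyperbolic PIDE, delay-adaptive control, transient performance, lower bound, periodic solution

## 1 Introduction

First-order hyperbolic PIDEs describe transport with recirculation, and their inputs often arrive after a delay that is only roughly known. An unstable plant grows exponentially while the input is in transit, so a cost exponential in the delay is unavoidable. It is natural to ask how much more an adaptive controller pays.

Backstepping for this class of plants was introduced in [2], and its relation to integral delay equations was developed in [3]. Lyapunov-based adaptive backstepping, with a logarithmic functional and a normalized update law, was developed for parabolic PDEs in [4]. It was applied to unknown input delays for ODEs in [5, 6] and for reaction–diffusion equations in [7].

Wang, Qi and Krstic [1] carried this design to hyperbolic PIDEs, citing the good transients of Lyapunov schemes as a reason for the choice. They obtain global stability and regulation for adaptation gains $0<\theta<\theta^*$, with a state bound that is exponential in $1/\theta$. For an unstable plant, their $\theta^*$ is exponentially small in $\overline D$, so their bound is doubly exponential. Both features come from upper estimates and might be artifacts of the proof. A different route is taken in [8], where a least-squares identifier finds the delay of a hyperbolic cascade in finite time.

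The closest negative results concern finite-dimensional adaptive control. They include instability caused by unmodeled dynamics [9], instability of the MIT rule [10], lower bounds on bursting under perturbations [11], and the deterioration of projection designs under conservative prior bounds [12]. We know of no lower bound on the cost of the designs in [1, 5–7]. The bound proved here needs no disturbance or modeling error.

The contributions are the following. Both hold for every plant satisfying Assumptions 1 and 2 below, for large $\overline D$, and for the normalization (12).

(1) With the lower delay bound fixed, no tuning avoids a doubly exponential worst-case cost. Our lower and upper bounds on the logarithm of the optimal cost agree up to a power of $\overline D$.

(2) The gain restriction is sharp up to a power of $\overline D$. Every gain above the threshold produces a periodic solution, even if the delay is known to within one time unit.

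The periodic solutions are built from the planar reduction of Kaplan and Yorke [13]. We also use the observation that a periodic solution sees the delay only modulo its period [14].

Section 2 reduces the plant to a scalar equation, and Section 3 recalls the adaptive controller. Section 4 states and proves the theorem. Section 5 gives an example and a comparison, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the norm of $L^2(0,1)$, and $\langle\cdot\rangle$ is the mean over a period. In convolutions, functions are extended by zero outside their domains. $\mathcal L$ is the Laplace transform. The positive constants $c,C$ may change at each occurrence and depend only on the plant and on the lower delay bound $\underline D$.

## 2 Problem statement and non-adaptive controller

Consider, for $x\in(0,1)$ and $t>0$,

$$u_t=u_x+g(x)u(0,t)+\int_0^xf(x,\xi)u(\xi,t)\,d\xi,\qquad u(1,t)=v(0,t),\tag{1}$$

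$$Dv_t=v_x,\qquad v(1,t)=U(t).\tag{2}$$

As in [1], both $u$ and $v$ are measured.

**Assumption 1.** The delay lies in a known interval $[\underline D,\overline D]$ with $\underline D>0$. The coefficients $f,g$ are $C^1$, and $g(1)=0$.

The last condition makes the kernel $\gamma$ of [1] continuous, so that its derivative, which appears in the update law, is a function. The example simulated in [1] satisfies it.

Let $l$ be the $C^1$ solution of

$$l_x+l_\xi=-f(x,\xi)-\int_\xi^xf(x,r)l(r,\xi)\,dr,\qquad l(x,0)=-g(x).$$

The transformation $u=w+\int_0^xl(x,\xi)w(\xi,t)\,d\xi$ is boundedly invertible and gives $w_t=w_x$ [2]. Put $\ell(r)=l(1,1-r)$ on $[0,1]$. Since $\ell(1)=-g(1)=0$, its extension by zero is Lipschitz on $[0,\infty)$.

Write $w(x,t)=y(t+x-1)$ and $v(x,t)=V(t+Dx)$, so that $V(t+D)=U(t)$. The plant becomes

$$y(t)+(\ell*y)(t)=V(t),\qquad t\ge0.\tag{3}$$

Its eigenvalues are the zeros of $\Delta=1+\mathcal L\ell$. In $\operatorname{Re}\lambda\ge0$ we have $\mathcal L\ell=O(1/|\lambda|)$, so only finitely many zeros lie there.

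**Assumption 2.** $\Delta$ has a zero with positive real part.

Let $\sigma>0$ be the largest real part of a zero. Let $n+1$ be the largest multiplicity of a zero on $\operatorname{Re}\lambda=\sigma$. Define

$$\Gamma(s)=(1+s)^ne^{\sigma s},\qquad\overline\Gamma=\Gamma(\overline D).$$

Fix $\nu\in(0,\sigma)$ such that no zero satisfies $\nu\le\operatorname{Re}\lambda<\sigma$.

Let $Q$ solve $Q+\ell*Q=\ell$ on $[0,\infty)$. For $s\ge0$ set

$$h_0(s,t)=\int_0^1\ell(s+1-\xi)w(\xi,t)\,d\xi,\qquad h=h_0-Q*h_0,\tag{4}$$

with convolution in $s$. Then $h_0=h+\ell*h$, and $h_0=0$ for $s\ge1$. Solving (3) forward from time $t$ gives

$$h(s,t)=V(t+s)-y(t+s)-\int_0^sQ(s-r)V(t+r)\,dr.\tag{5}$$

In particular, $h_t=h_s+Q(s)V(t)$.

For a delay value $\hat D$, the actuator transformation of [1] and its inverse are

$$z(x,t)=v(x,t)-h(\hat Dx,t)-\hat D\int_0^xQ(\hat D(x-\xi))v(\xi,t)\,d\xi,\tag{6}$$

$$v(x,t)=z(x,t)+h_0(\hat Dx,t)+\hat D\int_0^x\ell(\hat D(x-\xi))z(\xi,t)\,d\xi.\tag{7}$$

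Indeed, the kernel $\gamma$ of [1] solves the adjoint of (1). Thus $\int_0^1\gamma(x,\xi,\hat D)u(\xi,t)\,d\xi$ is the value of $u(1,\cdot)-w(1,\cdot)$ after $\hat Dx$ time units with zero input. By (5) this value is $h(\hat Dx,t)$. The second kernel of [1] is $q(x,\hat D)=\gamma(x,1,\hat D)=Q(\hat Dx)$.

The non-adaptive controller imposes $z(1,t)=0$ with $\hat D=D$.

**Lemma 1.**

(a) $Q$ is locally Lipschitz, and $|Q|+|Q'|\le C\Gamma$ almost everywhere. On $[5,\infty)$ it is $C^4$, with $|Q^{(j)}|\le C\Gamma$ for $j\le4$.

(b) Every interval of length $1/2$ lying sufficiently far to the right contains a point $D$ with

$$|Q(D)|\ge c\Gamma(D),\qquad c\Gamma(D)^2\le\int_0^DQ^2\le C\Gamma(D)^2.\tag{8}$$

*Proof.* The function $\mathcal L(Q-\ell)=-(\mathcal L\ell)^2/\Delta$ is $O(|\lambda|^{-2})$ at infinity in the right half-plane. Its poles are the zeros of $\Delta$, with the same orders. Shifting the inversion contour to $\operatorname{Re}\lambda=\nu$ gives $Q(s)=\Gamma(s)(P(s)+o(1))$, where $P$ is a nonzero trigonometric polynomial. The identity $Q'=\ell'-\ell(0)Q-\ell'*Q$ then gives (a) by induction, with one derivative gained per unit of time.

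The coefficients of any translate of $P$ have the same moduli as those of $P$. By equivalence of norms in finite dimension, $\max|P|\ge c$ on every interval of length $1/2$. This gives the first bound in (8). The others follow from it and (a). ∎

From (4) and Lemma 1 we obtain

$$|h(s,t)|+|h_s(s,t)|\le C\Gamma(s)\|w(t)\|.\tag{9}$$

## 3 The delay-adaptive feedback and its cost

### 3.1 Control law and target system

The adaptive controller imposes $z(1,t)=0$ with an estimate $\hat D=\hat D(t)$:

$$U(t)=h(\hat D,t)+\hat D\int_0^1Q(\hat D(1-\xi))v(\xi,t)\,d\xi.\tag{10}$$

Put $\tilde D=D-\hat D$. Differentiating (6) gives

$$w_t=w_x,\quad w(1,t)=z(0,t),\qquad Dz_t=z_x-\tilde DP_1-D\dot{\hat D}P_2,\quad z(1,t)=0,\tag{11}$$

where

$$P_1(x,t)=h_t(\hat Dx,t)=h_s(\hat Dx,t)+Q(\hat Dx)V(t),$$

$$P_2(x,t)=xh_s(\hat Dx,t)+\int_0^x\big[Q(r)+rQ'(r)\big]_{r=\hat D(x-\xi)}v(\xi,t)\,d\xi.$$

### 3.2 The parameter update law

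The design parameters are $\theta>0$ and $b>2\overline D$. The update law is

$$\dot{\hat D}=\theta\operatorname{Proj}_{[\underline D,\overline D]}\{\tau\},\qquad\tau=-\frac{b\int_0^1(1+x)zP_1\,dx}{1+N},\qquad N=\frac12\int_0^1(1+x)(w^2+bz^2)\,dx.\tag{12}$$

The projection replaces $\tau$ by zero when $\hat D$ is at an endpoint and $\tau$ points outward.

The denominator is printed as $N$ in [1]. The functional used there is $D\log(1+N)+\tilde D^2/(2\theta)$, whose derivative calls for $1+N$, so we use $1+N$. Remark 2 treats the printed version.

By a solution we mean locally square integrable $y,V$ and a locally absolutely continuous $\hat D$ satisfying (3), (10) and (12) almost everywhere. Global solutions exist for all $L^2$ data. Indeed, on a finite time interval, a continuous estimate with values in $[\underline D,\overline D]$ determines $y,V$ through linear Volterra equations. The resulting $\tau\in L^1$ depends continuously on the estimate and has a fixed integrable majorant. Schauder's theorem therefore applies to the projected integral of $\theta\tau$. We do not need uniqueness.

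### 3.3 The performance index

Define

$$J(\theta,b)=\sup\int_0^\infty\|u(t)\|^2dt,\qquad J^*=\inf_{\theta>0,\ b>2\overline D}J(\theta,b).$$

The supremum is over $D,\hat D(0)\in[\underline D,\overline D]$ and all solutions with $\|u(0)\|^2+\|v(0)\|^2\le1$.

## 4 The optimal cost of the closed-loop system under the delay-adaptive control

**Theorem 1.** Consider the closed loop (1), (2), (10), (12) under Assumptions 1 and 2, with $\underline D$ fixed. For all sufficiently large $\overline D$,

$$\exp\big(c\,\overline D^{-2}\,\overline\Gamma^2\big)\le J^*\le\exp\big(C\,\overline D^{4}\,\overline\Gamma^2\big).\tag{13}$$

In particular, $\overline D^{-1}\log\log J^*\to2\sigma$. More precisely:

(i) There are $D$, $\hat D(0)$ and initial data with $\|u(0)\|=1$, $v(0)=0$ such that, for every $\theta>0$ and $b>2\overline D$, every solution satisfies $\|u(t)\|\ge ce^{\nu t}$ for $0\le t\le c/\theta$.

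(ii) There is $D\in[\overline D-1,\overline D]$ such that, for every $\theta\ge C\overline D^2\overline\Gamma^{-2}$ and $b>2\overline D$, the closed loop has a Lipschitz periodic solution with $u\not\equiv0$. Along it, $\|u\|^2+\|v\|^2\le1$, $|\tilde D|\le C\overline D/\overline\Gamma$, and the projection is inactive.

(iii) If $b=4\overline D$ and $\theta\le c\overline D^{-2}\overline\Gamma^{-2}$, then $J(\theta,b)\le\exp(C\overline D^2/\theta)$.

The proof has three parts.

- We bound $\tau$ independently of the tuning while the estimate is far below the delay. This gives (i).
- We construct a family of oscillations of a scalar delay equation along which the mean drift of the estimation error changes sign. A fixed-point argument turns this family into an exact solution, which gives (ii).
- We track the constants in the Lyapunov argument of [1] to get (iii), and combine the three statements.

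### 4.1 Growth under slow adaptation

Let $\lambda_0$ be a zero of $\Delta$ with real part $\sigma$. On $[-1,0]$ put $\zeta=y+\ell*y$. The map $u(0)\mapsto\zeta$ is invertible, so we can fix $u(0)$ with $\|u(0)\|=1$ and $\int_{-1}^0e^{-\lambda_0s}\zeta(s)\,ds\ne0$.

Take $v(0)=0$ and $\hat D(0)=\underline D+2$. Let $T\le\infty$ be the first time at which $|\hat D-\hat D(0)|=1$. The constants below do not depend on $D$, $\theta$ or $b$, and $D$ will be a large constant.

Fix a finite $t\le T$ and write $|\varphi|_t^2=\int_{-\infty}^te^{-2\nu s}\varphi(s)^2ds$. Since $1\le\hat D\le\underline D+3$, (9) and (10) give

$$|U(s)|\le C\|w(s)\|+\frac CD\int_0^D|U(s-r)|\,dr,\qquad0\le s\le t.\tag{14}$$

Young's inequality yields $|U|_t\le C|y|_t+C(\nu D)^{-1}|U|_t$. Hence, for large $D$,

$$|U|_t\le C|y|_t,\qquad|V|_t\le Ce^{-\nu D}|y|_t.\tag{15}$$

Let $y^t=y\mathbf 1_{[-1,t]}$. By (3) and (4),

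$$y^t+\ell*y^t=\zeta+V\mathbf 1_{[0,t]}+h_0(\cdot-t,t).\tag{16}$$

Put $H(t)=\|h(\cdot,t)\|$, so that $\|h_0(\cdot,t)\|\le CH(t)$. On the line $\operatorname{Re}\lambda=\nu$ we have $|\Delta|\ge c$. Plancherel's theorem applied to (16) gives $|y|_t\le C(1+|V|_t+e^{-\nu t}H(t))$. By (15), for large $D$,

$$|y|_t\le C\big(1+e^{-\nu t}H(t)\big).$$

The Laplace transform of the left side of (16) vanishes at $\lambda_0$. Since $\sigma>\nu$, it follows that

$$c\le C|V|_t+Ce^{-\sigma t}H(t)\le Ce^{-\nu D}+Ce^{-\nu t}H(t).$$

For large $D$ we conclude that

$$H(t)\ge ce^{\nu t},\qquad e^{\nu t}|y|_t\le CH(t).\tag{17}$$

For $0\le s\le t$, (15) and (17) give $\|w(s)\|\le CH(t)$ and $\|v(s)\|\le CD^{-1/2}H(t)$. Then (14) gives $|V(t)|\le CH(t)$, so $\|P_1(t)\|\le CH(t)$. Since $\hat D\ge1$, (6) gives

$$\|z(t)\|\ge\hat D^{-1/2}H(t)-C\|v(t)\|\ge cH(t)$$

for large $D$. Fix such a $D\ge\underline D+3$, and let $\overline D\ge D$. Using $N\ge b\|z\|^2/2$, we obtain

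$$|\tau|\le4\|P_1\|/\|z\|\le C.$$

Thus $T\ge c/\theta$. Since $H\le C\|u\|$, (17) proves (i).

### 4.2 A limiting delay equation

Let $\mathcal A^j$ be the Banach space of $C^j$ functions with $X(\eta+\pi)=-X(\eta)$. Put

$$F(x)=xe^{-x^2},\qquad A_-=1/\sqrt2,\qquad A_+=1.35.$$

**Lemma 2.** There are absolute constants $\delta,K>0$ and a continuous map

$$(A,R)\mapsto(X,\kappa,\phi)\in\mathcal A^1\times[1/K,K]\times[0,\pi],$$

defined for $A\in[A_-,A_+]$ and $R\in\mathcal A^0$ with $\|R\|_\infty\le\delta$, such that

$$X'=\kappa F(X(\cdot+\phi))+R,\qquad X(0)=0,\quad X(\pi/2)=A,\quad\|X'\|_\infty\le K.\tag{18}$$

Moreover, the mean

$$B(A,R)=\big\langle X^2+2\kappa^{-1}e^{X^2}X'\,X(\cdot-\phi)\big\rangle$$

satisfies $B(A_-,R)\le-\delta$ and $B(A_+,R)\ge\delta$.

*Proof.* **Step 1: the case $R=0$.** Following [13], consider

$$X'=\kappa F(Y),\qquad Y'=-\kappa F(X),\qquad(X,Y)(0)=(0,A).$$

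The orbit is the closed curve $e^{-X^2}+e^{-Y^2}=1+e^{-A^2}$. Write its first-quadrant arc as $Y=\Upsilon(X)$, $0\le X\le A$.

Choose $\kappa=\kappa_A>0$ so that the period is $2\pi$. The symmetry $(X,Y)\mapsto(Y,-X)$ gives $Y=X(\cdot+\pi/2)$ and $X\in\mathcal A^1$. This solves (18) with $R=0$ and $\phi=\pi/2$, continuously in $A$.

**Step 2: a positive integral.** We claim that

$$M(A)=\int_0^AF(\Upsilon(x))F'(x)\,dx>0\qquad\text{for }A\in[A_-,A_+].$$

The function $F$ increases on $[0,A_-]$ to $F_*=F(A_-)<0.429$ and decreases afterwards. The claim is therefore clear for $A=A_-$. For $A>A_-$, splitting the integral at $A_-$ gives

$$M(A)\ge F_*\big[\min\{F(A),F(\Upsilon(A_-))\}+F(A)-F_*\big].$$

We have $2F(A)\ge2F(1.35)>0.436>F_*$.

Next, the function $\varphi(q)=q\sqrt{-\log q}$ is concave on $(0,1]$. With $q=e^{-A^2}$, the sum

$$F(A)+F(\Upsilon(A_-))=\varphi(q)+\varphi(1+q-e^{-1/2})$$

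is thus concave in $q$. It equals $F_*$ at $A_-$ and exceeds $0.64$ at $A_+$. Hence it exceeds $F_*$ on $(A_-,A_+]$, which proves the claim.

**Step 3: invertibility.** The map

$$\Phi(X,\kappa,\phi)=\big(X'-\kappa F(X(\cdot+\phi)),\ X(0),\ X(\pi/2)\big)$$

is $C^1$ from $\mathcal A^1\times\mathbb R^2$ to $\mathcal A^0\times\mathbb R^2$. Differentiation is an isomorphism $\mathcal A^1\to\mathcal A^0$, and the remaining terms of $\Phi'$ are compact. So $\Phi'$ is Fredholm of index zero.

Let $(\tilde X,\tilde\kappa,\tilde\phi)$ lie in its kernel at a solution from Step 1, and put $\tilde Y=\tilde X(\cdot+\pi/2)$. Then

$$\tilde X'=\kappa F'(Y)(\tilde Y+\tilde\phi Y')+\tilde\kappa F(Y),\qquad\tilde Y'=-\kappa F'(X)(\tilde X+\tilde\phi X')-\tilde\kappa F(X).$$

Both $\tilde X$ and $\tilde Y$ vanish at $0$ and at $\pi/2$. Direct differentiation gives

$$\big(F(X)\tilde X+F(Y)\tilde Y\big)'=\tilde\phi\kappa\big[F(X)F'(Y)Y'-F(Y)F'(X)X'\big].$$

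Integrating over $[0,\pi/2]$ yields $0=-2\tilde\phi\kappa M(A)$, so $\tilde\phi=0$. Uniqueness for the linear ODE then gives $(\tilde X,\tilde Y)=(\tilde\kappa/\kappa)\,\eta\,(X',Y')$. Since $Y'(\pi/2)\ne0$, we get $\tilde\kappa=0$ and $\tilde X=0$.

Thus $\Phi$ is a local diffeomorphism along the compact curve of Step 1, and it is injective on that curve. It therefore maps a neighborhood of the curve diffeomorphically onto a neighborhood of the segment $\{(0,0,A):A_-\le A\le A_+\}$. For small $\delta$, the required map is $\Phi^{-1}(R,0,A)$.

**Step 4: the sign change.** Let $R=0$ and $G(x)=\int_0^xe^{r^2}dr$. Integrating by parts and using $X'(\cdot-\phi)=\kappa F(X)$, we get $B(A,0)=\langle X^2-2F(X)G(X)\rangle$.

On $(0,\pi)$ substitute $d\eta=-dY/(\kappa F(X))$. Since $(xe^{x^2}-2G)'=(2x^2-1)e^{x^2}$, Fubini's theorem gives

$$B(A,0)=\frac4{\pi\kappa}\int_0^A\big(x^2-\tfrac12\big)e^{x^2}\Upsilon(x)\,dx.\tag{19}$$

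This is negative at $A=A_-$.

Now let $A=1.35$. On $[0,A_-]$ we have $\Upsilon\le A$ and $e^{x^2}\le1+1.3x^2$. The negative part of the integral in (19) therefore has modulus at most

$$1.35\cdot2^{-3/2}\Big(\frac23+\frac{1.3}{15}\Big)<0.36.$$

For the positive part, put $r=x^2$. Then

$$\Upsilon^2\ge1-e^{-\Upsilon^2}=e^{-r}-e^{-A^2}\ge(A^2-r)e^{-(r+A^2)/2}.$$

So the positive part is at least

$$\int_{1/2}^{A^2}\big(r-\tfrac12\big)\sqrt{A^2-r}\;\frac{e^{(3r-A^2)/4}}{2\sqrt r}\,dr.$$

Here $A^2-\frac12=1.15^2$. The weight $(r-\frac12)\sqrt{A^2-r}$ has mass $\frac4{15}1.15^5>0.536$ and barycenter $\frac12+\frac47\,1.15^2=1.2557\ldots$ The last factor is convex and exceeds $0.725$ at the barycenter. By Jensen's inequality the positive part exceeds $0.388$.

Hence $B(A_+,0)>0$. The stated bounds follow by continuity, after decreasing $\delta$. ∎

### 4.3 The closed loop along fast oscillations

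Let $D$ be large and satisfy (8). Put

$$Q_D=Q(D),\qquad\Gamma_D=\Gamma(D),\qquad W=\int_0^DQ^2,\qquad\beta=Q_D^2/W\in[c,C].$$

Take an amplitude $a>0$ and a sufficiently large frequency $\omega\le\sqrt D$. Let $X\in\mathcal A^1$ with $\|X'\|_\infty\le K$, and let $\psi$ be continuous and $\pi$-periodic with $|\psi|\le3K$. Define a trial trajectory by

$$V(t)=a\omega X'(\omega t),\qquad\hat D(t)=D(1-\epsilon(t)),\qquad\epsilon(t)=\frac{\omega\psi(\omega t)}{Q_D}.\tag{20}$$

A $\pi/\omega$-antiperiodic function $\varphi$ has the antiperiodic primitive $\varphi_1(t)=-\frac12\int_t^{t+\pi/\omega}\varphi$. The successive primitives of $V$ therefore satisfy $|V_j|\le Ca\omega^{1-j}$. In particular $V_1=aX(\omega t)$ and $V_2=a\omega^{-1}X_1(\omega t)$, where $X_1$ is the antiperiodic primitive of $X$.

Since $\ell*\varphi=\ell(0)\varphi_1+\ell'*\varphi_1$, convolution with $\ell$ has norm $O(1/\omega)$ on these functions. So (3) has a unique antiperiodic solution $y$ on $\mathbb R$. With $m=V-y=\ell*y$,

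$$|y|+|\dot m|\le Ca\omega,\qquad|m|\le Ca,\qquad|m_1|\le Ca/\omega.\tag{21}$$

These data define $u,v,w,z,P_1$ and $N$. The plant equations hold exactly. It remains to arrange the control law and the update law.

Let $\Lambda=\frac34\langle y^2\rangle/a^2$. This number is independent of $a$ and is at most $C\omega^2$.

**Lemma 3.** Let $b\ge D$, and evaluate $X,X',X_1,\psi$ at $\eta=\omega t$. Uniformly in the data above,

$$\frac{z(1,t)}{a\omega}=X'(\eta+\omega D)-\psi X+O(\omega^{-1}),\tag{22}$$

$$N=ba^2\big(\Lambda+O(\omega^2/D)\big),\tag{23}$$

$$\int_0^1(1+x)zP_1\,dx=\frac{a^2\omega^2W}{DQ_D}\Big\{-2\psi XX'+\frac\beta\omega\big[2X(\eta+\omega D)X'-\psi(X^2+2X_1X')\big]+O(\omega^{-2})\Big\}.\tag{24}$$

*Proof.* Fix $t$, and put

$$s=\hat Dx,\qquad\alpha=D/\hat D=(1-\epsilon)^{-1},\qquad\mu(s)=e^{\sigma(s-D)/2}.$$

For large $D$ and $0\le s\le\hat D$,

$$|\epsilon|\le\frac{C\omega}{\Gamma_D},\quad|\hat D-D|\le\frac1D,\quad\Gamma(s)\le C\Gamma_D\mu(s),\quad\frac{\omega^3D}{\Gamma_D}\le\mu(s),\quad\int_0^{\hat D}\mu\le C.\tag{25}$$

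Let $I(s,\alpha,t)=\int_0^sQ(s-r)V(t+\alpha r)\,dr$. Formulas (5) and (6) give the exact identities

$$z=V(t+\alpha s)-m(t+s)+I(s,1,t)-I(s,\alpha,t),\qquad P_1=\dot m(t+s)-\partial_tI(s,1,t).\tag{26}$$

One integration by parts gives

$$\alpha I=Q(0)V_1(t+\alpha s)-Q(s)V_1(t)+\int_0^sQ'(r)V_1(t+\alpha(s-r))\,dr.\tag{27}$$

Use a smooth cutoff to write $Q=Q_0+Q_1$, where $Q_1=0$ on $[0,5]$ and $Q_0=0$ on $[6,\infty)$. Split $I=I_0+I_1$ accordingly. Formula (27), applied to $Q_0$, shows that $|\partial_tI_0|\le Ca\omega$ and $|\partial_\alpha I_0|\le Ca\omega D$. Four integrations by parts give

$$I_1=-\sum_{j=1}^4\alpha^{-j}Q_1^{(j-1)}(s)V_j(t)+\alpha^{-4}\int_0^sQ_1^{(4)}(s-r)V_4(t+\alpha r)\,dr.$$

Note that $\Gamma(s-r)\le e^{-\sigma r}\Gamma(s)$. The terms after $j=2$ therefore have $\alpha$-derivative $O(\Gamma(s)a/\omega^2)$ and $t$-derivative $O(\Gamma(s)a/\omega)$. Also $1-\alpha^{-1}=\epsilon$ and $1-\alpha^{-2}=2\epsilon-\epsilon^2$. Inserting these facts in (26) and using (25), we obtain

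$$z=V(t+\alpha s)-m(t+s)-\epsilon\big[Q_1(s)V_1(t)+2Q_1'(s)V_2(t)\big]+O(a\mu/\omega),\tag{28}$$

$$P_1=Q_1(s)V(t)+Q_1'(s)V_1(t)+O(\Gamma_Da\mu/\omega).\tag{29}$$

Taking $s=\hat D$ in (28) proves (22).

Formulas (21), (25) and (28) also give $z=y(t+Dx)+O(a\omega\mu)$. Hence

$$\int_0^1(1+x)z^2dx=\tfrac32\langle y^2\rangle+O(a^2\omega^2/D).$$

Since $\|w\|^2\le Ca^2\omega^2\le Cba^2\omega^2/D$, this proves (23).

For (24), put $\rho=1+s/\hat D$ and integrate $\rho zP_1$ over $0\le s\le\hat D$. We have $|z|\le Ca\omega$ and $|P_1|\le C\Gamma_Da\omega\mu$. The remainders in (28) and (29) thus contribute $O(\Gamma_Da^2)$. The other terms are handled as follows.

- Two integrations by parts give $\int\rho Q_1V(t+\alpha s)\,ds=2Q_DV_1(t+D)+O(\Gamma_Da/\omega)$.
- One integration by parts gives $\int\rho Q_1'V(t+\alpha s)\,ds=O(\Gamma_Da)$.
- One integration by parts and (21) give $\int\rho Q_1^{(j)}m(t+s)\,ds=O(\Gamma_Da/\omega)$ for $j=0,1$.
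- We have $\int\rho Q_1^2=2W+O(\Gamma_D^2/D)$, $\int\rho Q_1Q_1'=Q_D^2+O(\Gamma_D^2/D)$ and $\int\rho(Q_1')^2=O(\Gamma_D^2)$.

Since $\omega^2\le D$, these estimates yield

$$\int_0^{\hat D}\rho zP_1\,ds=-2\epsilon WV_1V-\epsilon Q_D^2(V_1^2+2V_2V)+2Q_DV_1(t+D)V+O(\Gamma_Da^2),$$

where omitted arguments equal $t$. Dividing by $\hat D$ and substituting (20) gives (24). ∎

### 4.4 Existence of periodic solutions

Choose $D\in[\overline D-\frac34,\overline D-\frac14]$ satisfying (8). We first fix a large constant $\omega_0$ and then take $\overline D$ large. Choose an integer $k$ with $2\pi k/D\in[\omega_0+1,\omega_0+2]$.

Let $\mathcal K$ be the set of triples $(A,R,p)$ in which $(A,R)$ is as in Lemma 2, and $p$ is $\pi$-periodic with $p(0)=0$ and Lipschitz constant at most $\omega_0^{-1/2}$. With the uniform norm on $R$ and $p$, this set is closed, bounded and convex.

Given such a triple, take $(X,\kappa,\phi)$ from Lemma 2 and set

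$$\omega=\frac{2\pi k-\phi}D,\qquad\psi=\kappa e^{p-X^2},\qquad ba^2=\Big(\frac{\theta W}{D^2}-\Lambda\Big)^{-1}.\tag{30}$$

Then $\omega\in[\omega_0,\omega_0+2]$, $\omega D\equiv-\phi\pmod{2\pi}$ and $c\le\psi\le3K$.

Suppose that $\theta\ge C_1\overline D^2\overline\Gamma^{-2}$, with $C_1$ large in terms of $\omega_0$. By (8), $\theta W/D^2\ge\Lambda+\omega^2$. So $a>0$ is well defined, and

$$ba^2\omega^2\le1,\qquad\frac{\theta ba^2W}{D^2(1+N)}=\frac{1+ba^2\Lambda}{1+N}=1+O(1/D).\tag{31}$$

The last equality uses (23).

For the trajectory (20), the equation $\dot{\hat D}=\theta\tau$ reads $\psi'=-Q_D\theta\tau/(D\omega^2)$. Define the continuous $\pi$-periodic function $S$ by

$$-\frac{Q_D\theta\,\tau(\eta/\omega)}{D\omega^2}=\psi\Big(-2XX'+\frac\beta\omega S\Big).$$

By (30), the equation $\dot{\hat D}=\theta\tau$ is equivalent to $p'=\beta S/\omega$. Formulas (24) and (31) give

$$S=\frac{2X(\cdot-\phi)X'}\psi-X^2-2X_1X'+O(\omega_0^{-1}).$$

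Since $\langle X_1X'\rangle=-\langle X^2\rangle$ and $p=O(\omega_0^{-1/2})$, it follows that

$$|S|\le C,\qquad\langle S\rangle=B(A,R)+O(\omega_0^{-1/2}).\tag{32}$$

The constants in (32) do not depend on $\omega_0$.

Let $\Pi$ be the nearest-point map onto $[A_-,A_+]$. Define $(A,R,p)\mapsto(A^+,R^+,p^+)$ by

$$A^+=\Pi\big(A-\langle S\rangle\big),\qquad R^+(\eta)=R(\eta)-\frac{z\big(1,(\eta+\phi)/\omega\big)}{a\omega},\qquad p^+(\eta)=\frac\beta\omega\int_0^\eta\big(S-\langle S\rangle\big).$$

This map is continuous, by Lemma 2, (26) and (27).

*It maps $\mathcal K$ into itself.* The function $R^+$ is antiperiodic. By (18) and (22),

$$R^+=\big[\kappa F(X)(e^p-1)\big](\cdot+\phi)+O(\omega_0^{-1})=O(\omega_0^{-1/2}).$$

The function $p^+$ is $\pi$-periodic, vanishes at zero, and has Lipschitz constant $O(\omega_0^{-1})$. Both therefore satisfy the required bounds when $\omega_0$ is large.

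*Its image is relatively compact.* By (26) and (27), $z(1,t)-V(t+D)$ is a Lipschitz function of $(t,\hat D)$. The estimate $\hat D(t)$ is Lipschitz because $\psi$ is. In $R^+$, the contribution of $V(t+D)$ cancels the term $X'$ of $R=X'-\kappa F(X(\cdot+\phi))$. Hence, for fixed $D$, the functions $R^+$ are uniformly Lipschitz. The Arzelà–Ascoli theorem applies to $R^+$ and $p^+$.

Schauder's theorem now gives a fixed point. Take $\omega_0$ so large that the error in (32) is less than $\delta$. Then $\langle S\rangle<0$ if $A=A_-$, and $\langle S\rangle>0$ if $A=A_+$. The fixed point therefore has $A_-<A<A_+$, which forces $\langle S\rangle=0$.

The equation $p=p^+$ now gives $\dot{\hat D}=\theta\tau$. The equation $R=R^+$ gives $z(1,t)=0$, which is the control law (10). Moreover,

$$|\tilde D|=D|\epsilon|\le C\overline D/\overline\Gamma<\tfrac14,$$

so the projection is inactive. We have obtained an exact solution of period $2\pi/\omega$.

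It is Lipschitz because $R=R^+$ is. Since $X(\pi/2)=A\ne0$, we have $V\not\equiv0$, and hence $u\not\equiv0$. Finally, (21) and (31) give $|u|+|v|\le Ca\omega\le Cb^{-1/2}$, so the solution lies in the unit ball for large $\overline D$. This proves (ii).

### 4.5 The upper bound and the end of the proof

This part is the argument of [1], with the dependence on $\overline D$ made explicit. Let $b=4\overline D$ and define

$$\mathcal V=D\log(1+N)+\frac{\tilde D^2}{2\theta},\qquad E=\overline Dy(t)^2+\frac{\underline D}2\|w\|^2+\frac b2\|z\|^2.$$

The source term in (11) is locally integrable with values in $L^2$, so the energy identity for the transport equation applies. Together with $\tilde D(\tau-\operatorname{Proj}\{\tau\})\le0$, it gives

$$\dot{\mathcal V}\le\frac1{1+N}\Big(-E+\overline D\theta|\tau|\,b\Big|\int_0^1(1+x)zP_2\,dx\Big|\Big).$$

By (7), $\|v\|\le C(\|w\|+\|z\|)$. Lemma 1, (9) and Young's inequality then give

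$$\|P_1\|\le C\overline\Gamma(|y(t)|+\|w\|),\qquad\|P_2\|\le C\overline\Gamma(\|w\|+\|z\|).$$

Consequently,

$$|\tau|\le\frac{C\sqrt b\,\overline\Gamma E}{1+N},\qquad b\Big|\int_0^1(1+x)zP_2\,dx\Big|\le C\sqrt b\,\overline\Gamma N.$$

For $\theta\le c\overline D^{-2}\overline\Gamma^{-2}$ we obtain $\dot{\mathcal V}\le-E/(2(1+N))$. Thus $1+N\le e^{\mathcal V(0)/\underline D}$, and

$$\int_0^\infty\|u\|^2dt\le C\int_0^\infty E\,dt\le C\mathcal V(0)e^{\mathcal V(0)/\underline D}.$$

By (6), $\|z(0)\|\le C\overline\Gamma$ for data in the unit ball. Hence $\mathcal V(0)\le C\overline D^2/\theta$, which proves (iii). Taking the largest gain allowed in (iii) gives the upper bound in (13).

For the lower bound, consider any tuning. If $\theta\ge C_1\overline D^2\overline\Gamma^{-2}$, then $J(\theta,b)=\infty$ by (ii). Otherwise, (i) gives

$$J(\theta,b)\ge c\big(e^{c/\theta}-1\big)\ge\exp\big(c\overline D^{-2}\overline\Gamma^2\big).$$

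This completes the proof of Theorem 1. ∎

**Remark 1.** Part (ii) uses only $\underline D\le\overline D-1$, and its constants do not depend on $\underline D$. Remark 1 of [1] relates the admissible gain to the size of the projection set. Part (ii) shows that even a set of length one requires a gain exponentially small in $\overline D$.

**Remark 2.** Suppose the denominator in (12) is $N$, as printed in [1]. The estimate in (i) is unchanged, since its proof uses only that the denominator is at least $N$.

In Section 4.4, replace the last formula of (30) by $ba^2\omega^2=1$, and define $\theta=D^2\Lambda/W$. The conditions $X(0)=0$ and $X(\pi/2)=A$ imply $\Lambda\ge c\omega^2$. The ratio in (31) becomes $ba^2\Lambda/N=1+O(1/D)$, and the rest of the proof is the same. It gives a periodic solution for *some* gain $\theta\le C\overline D^2\overline\Gamma^{-2}$.

Therefore any interval $(0,\theta^*)$ of gains that guarantee regulation has $\theta^*\le C\overline D^2\overline\Gamma^{-2}$, and every gain in it has a doubly exponential overshoot. For this normalization we do not prove failure at all larger gains.

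## 5 Example and comparison

Take $f=0$ and $g(x)=e(1-x)$, where $e$ is Euler's number. Then $\ell=-g$ and

$$\Delta(\lambda)=1-e\,\frac{\lambda-1+e^{-\lambda}}{\lambda^2}.$$

We have $\Delta(1)=0$. Since $g>0$ on $[0,1)$, this zero is simple and all other zeros lie to its left. Thus $\sigma=1$ and $n=0$. For large $\overline D$, Theorem 1 gives

$$\exp\big(c\overline D^{-2}e^{2\overline D}\big)\le J^*\le\exp\big(C\overline D^4e^{2\overline D}\big).$$

For comparison, take any plant covered by Theorem 1 and suppose that $D$ is known. Then (11) gives $y(t)=z(t/D,0)$ for $0<t<D$, and $y=0$ afterwards. The cost is at most

$$C\big(\|w(0)\|^2+D\|z(0)\|^2\big)\le C\overline D\,\overline\Gamma^2.$$

A singly exponential cost is also possible with an unknown delay and the same sensors. One identifies the delay first, in the spirit of [8, 15]. For a nonzero initial state, let $r=\|u(0)\|+\|v(0)\|$, and apply $U(t)=v(0,t)+r$ until time $\min\{1,\underline D\}$. During this time

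$$D\frac d{dt}\int_0^1v\,dx=r,$$

which determines $D$. The state norm stays below $C\overline D^{1/2}r$. Switching to the non-adaptive controller then gives a cost of at most $C\overline D^2\overline\Gamma^2$. The second exponential in (13) is therefore caused by the adaptive law, and not by a lack of information.

## 6 Conclusion

Under Assumptions 1 and 2, with a fixed lower delay bound, the optimally tuned controller (10), (12) has worst-case cost $\exp(e^{(2\sigma+o(1))\overline D})$. Gains above an exponentially small threshold admit periodic solutions. Gains below it allow the plant to grow for an exponentially long time. The exponential gain restriction and the doubly exponential transient bound of [1] are thus properties of the design.

The result is asymptotic in $\overline D$ and concerns the worst case. We have not determined the stability of the periodic solutions, or the exact power of $\overline D$ in the gain threshold.
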